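# Risk-Sensitive versus Robust Decision-Making: the Minimax Gap beyond CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow, Tamar, Mannor and Pavone approach conditional value-at-risk (CVaR) in a Markov decision process (MDP) through a game against an adversary who perturbs the transitions. Their Bellman equation is now known to underestimate the optimal risk. We ask for which risk measures this approach is still correct up to a constant factor, over all MDPs with nonnegative costs.

Our first contribution answers this question for every law-invariant coherent risk measure: the factor is finite if and only if the measure is equivalent both to a spectral risk measure and to an Orlicz norm. For spectral measures we determine the factor up to universal constants. It is the factor by which randomizing among costs can increase their risk. The worst factor for mixtures of $k$ CVaRs lies between $k$ and $k+1$. The factor is finite for the Wang transform, and infinite for proportional hazards and entropic value-at-risk. Our second contribution is a Bellman equation with one scalar augmented state whose greedy policy attains our upper bounds.

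## 1 Introduction

A coherent risk measure is a worst-case expectation over a set of reweightings. In an MDP, a reweighting of trajectories can be produced step by step by an adversary who perturbs the transition probabilities. Chow et al. [4] built a dynamic program for CVaR on this observation, with the adversary's remaining budget as an extra state. They also proposed an extension to mean-CVaR with one extra state per confidence level.

A Bellman recursion lets the controller react to the perturbation, whereas the risk measure lets the perturbation react to the policy. The two orders of play can have different values. In this work we determine which risk measures keep the ratio of these values bounded, regardless of the horizon and the size of the MDP.

*Literature review*: The recursion in [4] rests on the decomposition of Pflug and Pichler [15], which is valid for a fixed policy. The closest work to ours is that of Hau et al. [8]. They showed that the decomposition fails for policy optimization because a saddle point need not exist, and that the failure extends to entropic value-at-risk (EVaR). Godbout and Durand [6] traced the CVaR failure to inconsistent constraints on the risk levels. Ding and Feinberg [5] studied the game that the CVaR recursion does solve, and used slopes of its value function to construct policies. We are not aware of a published bound on the ratio of the two values, or of a classification across risk measures. Exact methods that augment the state with the accumulated cost [2, 3, 13] are unaffected by the failure.

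Our answer involves two classical topics in function spaces. Lorentz [11] determined when a spectral norm is equivalent to an Orlicz norm. Montgomery-Smith and Semenov [12] characterized Orlicz spaces by their behavior under mixtures of distributions. One of our lower bounds adapts the repeated halving used in random selection protocols [7] and interactive hashing [14].

*Contributions*: First, we show that there are exactly two obstructions to a bounded ratio. A risk measure may be far from every spectral measure, which an optimal stopping problem exposes. It may also grow sharply under mixtures, which a random tournament exposes. Both lower bounds hold against adversaries with unrestricted memory, so a richer augmented state cannot remove them. Second, we give a scalar recursion and a policy whose guarantee does not depend on the horizon. For every spectral measure, this guarantee matches the worst case of the recursion that tracks all confidence levels, up to a universal constant.

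*Organization*: Section 2 defines the gap and relates it to the recursions of [4]. Section 3 states the characterization, and Section 4 presents the scalar recursion. Section 5 evaluates the gap for standard risk measures, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries, Problem Formulation, and Motivation

### 2.1 Risk Measures

Throughout, $\rho$ is a law-invariant coherent risk measure on $L^\infty[0,1]$. That is, it is monotone, subadditive and positively homogeneous, satisfies $\rho(X+c)=\rho(X)+c$, and depends only on the law of $X$. The basic example is [16]
$$
\mathrm{CVaR}_\alpha(X)=\min_w\Big\{w+\tfrac1\alpha\mathbb E(X-w)^+\Big\}=\max\big\{\mathbb E[\xi X]:0\le\xi\le 1/\alpha,\ \mathbb E\xi=1\big\}.
$$
We set $\mathrm{CVaR}_0=\operatorname{ess\,sup}$ and $1/0=\infty$.

A *spectral* measure [1] has the form $s=\int\mathrm{CVaR}_\alpha\,\lambda(d\alpha)$, where $\lambda$ is a probability measure on $[0,1]$. For $X\ge0$,
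$$
s(X)=\int_0^\infty g\big(\mathbb P(X>z)\big)\,dz,\qquad g(u)=\int\min\{1,u/\alpha\}\,\lambda(d\alpha)\quad(u>0),\qquad g(0)=0 .
$$
The *distortions* $g$ obtained in this way are exactly the concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$.

Every $\rho$ is a supremum of spectral measures [9, 10]. Consequently, for every $\sigma$-field $\mathcal G$,
$$
\rho(\mathbb E[X\mid\mathcal G])\le\rho(X). \tag{1}
$$

Let $\mathcal S$ be the set of nonnegative random variables with finitely many values. Two functionals are *equivalent* if each is at most a constant multiple of the other on $\mathcal S$. An *Orlicz norm* is $\|X\|_\psi=\inf\{t>0:\mathbb E\psi(X/t)\le1\}$. Here $\psi:[0,\infty)\to[0,\infty]$ is convex, $\psi(0)=0$, and $\psi$ is neither identically $0$ nor identically $\infty$ on $(0,\infty)$.

### 2.2 Markov Decision Processes

An MDP has finite state and action spaces, transitions $P(\cdot|x,a)$, an initial state $x_0$, a discount factor $\gamma\in(0,1]$, a horizon $T$, and costs $C(x,a)\ge0$. Some sign condition is necessary, since shifting the costs can turn any nonzero gap into an arbitrarily large ratio.

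As in [4], policies $\mu$ are deterministic and history dependent. We write
$$
Z=\sum_{t=0}^T\gamma^tC(x_t,a_t),\qquad \mathrm{OPT}=\min_\mu\rho^\mu(Z),
$$
where a superscript $\mu$ refers to the law of the trajectory under $\mu$. Transitions of probability zero are ignored.

### 2.3 Problem Formulation

An *adversary* $\delta$ assigns to each history and action a vector of nonnegative multipliers that turns $P(\cdot|x,a)$ into another probability vector. Let $\xi_\delta=\delta_1\cdots\delta_T$ be the product of the multipliers along the trajectory. The adversary is *admissible* if it stays in the risk envelope whatever the controller does:
$$
\mathbb E^\mu[\xi_\delta X]\le\rho^\mu(X)\quad\text{for every policy $\mu$ and every function $X$ of the trajectory.}\tag{2}
$$
For $\mathrm{CVaR}_\alpha$, this is the budget constraint $\delta_1\cdots\delta_T\le1/\alpha$ of [4], with history-dependent multipliers.

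The *robust value* is
$$
\mathrm{ROB}=\sup_{\delta\ \text{admissible}}\ \min_\mu\ \mathbb E^\mu[\xi_\delta Z].
$$
By (2), $\mathrm{ROB}\le\mathrm{OPT}$. We wish to determine the *gap*
$$
\Lambda(\rho)=\inf\{c:\ \mathrm{OPT}\le c\cdot\mathrm{ROB}\ \text{in every MDP}\}\in[1,\infty].
$$

### 2.4 Motivation: Risk-Level Bellman Equations

Let $\rho$ be spectral. The recursion with one budget per confidence level has as its augmented state a bounded measurable function $\zeta$ with $0\le\zeta(\alpha)\le1/\alpha$. Put $|\zeta|=\int\zeta\,d\lambda$ and $F_{T+1}=0$, and define
$$
F_t(x,\zeta)=\min_a\Big[\,|\zeta|\,C(x,a)+\gamma\sup_{\sum_{x'}P(x'|x,a)\zeta_{x'}=\zeta}\ \sum_{x'}P(x'|x,a)F_{t+1}(x',\zeta_{x'})\Big].\tag{3}
$$
Its value is $V=F_0(x_0,\mathbf 1)$.

For $\mathrm{CVaR}_\alpha$, the substitution $y=\alpha\zeta(\alpha)$ turns (3) into the Bellman equation of [4], multiplied by $y/\alpha$. For two atoms it is the two-dimensional recursion of [4, Appendix C], with one correction. That appendix multiplies both levels by a common factor, which can push a level above $1$, whereas (3) updates each level by its own factor.

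**Proposition 1 (The Two Orders of Play).** *For every $\rho$,*
$$
\mathrm{OPT}=\min_\mu\ \sup_{\delta\ \text{admissible}}\mathbb E^\mu[\xi_\delta Z].
$$
*If $\rho$ is spectral then $V\le\mathrm{ROB}$, with equality for CVaR.*

Thus $\Lambda(\rho)$ is the worst minimax gap of the game. A lower bound on it applies to every dynamic program whose value is secured by an admissible adversary.

## 3 Characterization of the Gap

The answer depends on two constants, neither of which refers to an MDP. The first is the distance from $\rho$ to the spectral measures:
$$
L(\rho)=\inf\{\ell:\ s\le\rho\le\ell s\ \text{on $\mathcal S$ for some spectral }s\}.
$$
The second measures how much a random choice among acceptable costs can raise the risk:
$$
M(\rho)=\sup\{\rho(X_I):\ X_1,\dots,X_n\in\mathcal S,\ \rho(X_i)\le1,\ I\text{ an independent random index}\}.
$$

**Theorem 2 (Size of the Gap).** *For every law-invariant coherent risk measure,*
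$$
\max\Big\{L(\rho),\ \frac{M(\rho)}{32}\Big\}\ \le\ \Lambda(\rho)\ \le\ 2L(\rho)M(\rho)+2 .
$$
*In particular, if $\rho$ is spectral then $M(\rho)/32\le\Lambda(\rho)\le2M(\rho)+2$. The lower bounds hold for each fixed $\gamma$ and with two actions.*

The two lower bounds have different causes.

* In a stopping problem, the adversary does not know when the controller will stop. It must therefore inflate a whole nested family of events with a single density. That density defines a spectral measure below $\rho$.
* In the tournament, every policy produces a wide mixture of costs. However, the controller can also steer toward any one component with probability $1/8$. Admissibility under these steering policies limits the weight that the adversary can put on each component.

**Corollary 3 (Dichotomy).** *The gap $\Lambda(\rho)$ is finite if and only if $\rho$ is equivalent both to a spectral risk measure and to an Orlicz norm.*

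## 4 Value Iteration with a Scalar Budget

We obtain the upper bound from an explicit policy. Fix a spectral measure $s$ and restrict (3) to budgets of the form $\zeta(\alpha)=\min\{r,1/\alpha\}$, with $r\ge0$. The total weight of such a budget is
$$
G(r)=\int\min\{r,1/\alpha\}\,\lambda(d\alpha).
$$
This function is concave and nondecreasing. It equals $r$ for $r\le1$ and $r\,g(1/r)$ for $r\ge1$. We write $\partial$ for the right derivative in $r$.

> **Algorithm 1: Scalar Risk-Level Value Iteration**
>
> 1. Set $f_{T+1}=0$. For $t=T,\dots,0$, compute
> $$q_t(x,a,r)=G(r)C(x,a)+\gamma\max_{\substack{r'\ge0\\ \sum_{x'}P(x'|x,a)r'(x')=r}}\ \sum_{x'}P(x'|x,a)f_{t+1}(x',r'(x')),$$
> and $f_t(x,r)=\min_aq_t(x,a,r)$. Let $v=f_0(x_0,1)$.
> 2. Start from $r_0=1$. At time $t$, among the actions minimizing $q_t(x_t,a,r_t)$, play one with the smallest $\partial q_t(x_t,a,r_t)$.
> 3. Fix a maximizer $r'$ for that action, observe $x_{t+1}$, and set $r_{t+1}=r'(x_{t+1})$.

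Call the resulting policy $\hat\mu$. The tie-breaking rule in step 2 gives control of the cost on every trajectory, including those to which the adversary assigns no weight.

**Lemma 4 (Pathwise Cost Bound).** *Let $A=\sum_t\gamma^tG(r_t)C(x_t,a_t)$. Under $\hat\mu$ we have $\mathbb EA=v$, and on every trajectory*
$$
G(r)\,Z\le A+rv\qquad\text{for all }r\ge0.\tag{4}
$$

**Theorem 5 (Policy Guarantee).** *Suppose that $s\le\rho\le\ell s$ on $\mathcal S$. Compute $v$, $V$ and $\hat\mu$ from $s$, and $\mathrm{ROB}$ and $\mathrm{OPT}$ from $\rho$. If $M(\rho)<\infty$, then*
$$
v\le V\le\mathrm{ROB}\le\mathrm{OPT}\le\rho^{\hat\mu}(Z)\le\big(2\ell M(\rho)+2\big)\,v .
$$

For finite mixtures of CVaRs, the worst case can be located to within an additive $1$.

**Theorem 6 (Mixtures of $k$ CVaRs).** *If $\rho=s=\sum_{i=1}^k\lambda_i\mathrm{CVaR}_{\alpha_i}$ with all $\lambda_i,\alpha_i>0$, then $\rho^{\hat\mu}(Z)\le(k+1)v$. The supremum of $\Lambda(\rho)$ over such measures lies in $[k,k+1]$.*

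The lower bounds also apply to policies. Given an MDP, offer an initial choice between entering it and paying $\mathrm{ROB}+\epsilon$ for certain. By Proposition 1, every greedy policy for (3) enters, and so has risk at least $\mathrm{OPT}$. Such policies can therefore be suboptimal by a factor arbitrarily close to $\Lambda(\rho)$. For any spectral measure, tracking all confidence levels thus improves on the guarantee of Algorithm 1 by at most a universal constant.

None of the constants depends on $T$. For $\gamma<1$, truncating an infinite horizon changes $v$, $V$ and $\mathrm{OPT}$ by at most $\gamma^{T+1}\max C/(1-\gamma)$. The bounds relating these values therefore carry over to the infinite-horizon setting of [4].

## 5 Examples

For a spectral measure, $M$ can be read off the distortion. Suppose $g$ is continuous at $0$. For $j\ge1$, define $u_j$ by $g(u_j)=2^{-j}$, and let $\sigma_j=g(u_j)/u_j$. This sequence is nondecreasing. Set
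$$
d_j(K)=\min\{d\ge1:\sigma_{j+d}\ge K\sigma_j\},\qquad N=\inf\Big\{K>1:\ \sum_{j\ge1}2^{-d_j(K)}\le K\Big\},
$$
with $\min\emptyset=\inf\emptyset=\infty$. The next statement is a quantitative criterion of the kind found by Lorentz [11].

**Proposition 7 (Evaluating the Mixture Constant).** *We have $N/2\le M(s)\le6N$. If $N<\infty$, then $s$ is equivalent to an Orlicz norm.*

**Corollary 8 (Standard Risk Measures).** *With $\Phi$ the standard normal distribution function, the gap is as follows.*

| Risk measure | Definition | $\Lambda$ |
|---|---|---|
| Exponential spectrum | $g(u)=\frac{1-e^{-au}}{1-e^{-a}}$, $a>0$ | at most $26$ |
| Wang transform | $g(u)=\Phi(\Phi^{-1}(u)+\beta)$, $\beta>0$ | finite; $\Theta(\beta^2/\log^2\beta)$ as $\beta\to\infty$ |
| Proportional hazards | $g(u)=u^p$, $0<p<1$ | $\infty$ |
| Mean-semideviation | $\mathbb EX+c\lVert(X-\mathbb EX)^+\rVert_p$, $0<c\le1<p<\infty$ | $\infty$ |
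| EVaR | $\inf_{t>0}t\log(\mathbb Ee^{X/t}/\alpha)$, $0<\alpha<1$ | $\infty$ |

The Wang transform shows that a finite gap does not require bounded likelihood ratios. The last row strengthens the negative result of [8]. At any fixed confidence level, no dynamic program whose value is secured by an admissible adversary approximates the optimal EVaR within a constant factor.

## 6 Conclusion

We identified the law-invariant coherent risk measures for which the adversarial approach of [4] is correct up to a constant factor. For spectral measures we found that factor up to universal constants, and attained it with one scalar augmented state.

Some questions remain open. When $L$ and $M$ are both large, Theorem 2 only places the gap between their maximum and their product, up to constants. Our hard instances also have many states and widely varying costs, so better bounds may hold for structured MDPs.

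## Appendix A: Proofs of Theoretical Results

On a finite probability space, coherence and the Hahn–Banach theorem give each variable $Y$ a *supporting density*. This is a $\xi\ge0$ with $\mathbb E\xi=1$ and $\mathbb E[\xi Y]=\rho(Y)$, such that $\mathbb E[\xi X]\le\rho(X)$ for all $X$.

We describe example MDPs as finite trees. A payment $z$ at time $t$ is a stage cost $z\gamma^{-t}$, and a finished trajectory stays in a cost-free absorbing state. At chance nodes all actions coincide, and the policies we name use the first one. A randomized policy is an average of deterministic ones, so its expected value of $\xi_\delta Z$ is at least $\min_\mu\mathbb E^\mu[\xi_\delta Z]$.

### A.1 Proof of Proposition 1

Fix $\mu$ and a supporting density $\xi$ for $Z$ under $\mu$. Let $\xi_t=\mathbb E^\mu[\xi\mid h_t]$, where $h_t$ is the history. Define $\delta_t=\xi_t/\xi_{t-1}$ as long as the actions agree with $\mu$, with $0/0=1$. After a deviation, set $\delta_t=1$. Then $\mathbb E^\mu[\xi_\delta Z]=\rho^\mu(Z)$.

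To check admissibility, take another policy $\mu'$ and stop the history when the two policies first disagree, or at time $T$. The stopped history has the same law under both. Let $X'$ be the conditional expectation of $X$ under $\mu'$ given this stopped history. By (1),
$$
\mathbb E^{\mu'}[\xi_\delta X]=\mathbb E^{\mu}[\xi X']\le\rho^\mu(X')=\rho^{\mu'}(X')\le\rho^{\mu'}(X).
$$
Together with (2), this proves the first claim.

Now let $\rho$ be spectral. Starting from $\zeta_0=\mathbf 1$, choose an $\epsilon$-maximizer in (3) for every history and action. Under every policy, each $\zeta_t(\alpha)$ is a martingale with mean $1$ and values in $[0,1/\alpha]$. Set $\delta_t=|\zeta_t|/|\zeta_{t-1}|$. Then
$$
\mathbb E^\mu[\xi_\delta X]=\int\mathbb E^\mu[\zeta_T(\alpha)X]\,\lambda(d\alpha)\le\rho^\mu(X),
$$
so $\delta$ is admissible. Telescoping (3) gives, for every $\mu$,
$$
\mathbb E^\mu[\xi_\delta Z]=\sum_t\gamma^t\,\mathbb E^\mu\big[|\zeta_t|C(x_t,a_t)\big]\ge V-T\epsilon.
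$$
Hence $V\le\mathrm{ROB}$.

For $\mathrm{CVaR}_\alpha$, the partial products $\delta_1\cdots\delta_t$ of any admissible adversary are at most $1/\alpha$. They therefore form a feasible budget process in (3). The policy that is greedy for (3) at these budgets has $\mathbb E^\mu[\xi_\delta Z]\le V$. So $\mathrm{ROB}\le V$. ∎

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 5, which is proved independently in A.5. We prove the two lower bounds.

**Part 1: $L(\rho)\le\Lambda(\rho)$.** Assume $\Lambda=\Lambda(\rho)<\infty$. Let $\varphi(u)$ be the risk of the indicator of an event of probability $u$. It is nondecreasing, and $\varphi(u)\ge u$ by (1).

Consider stages $n,n-1,\dots,1$, starting at stage $n$. At stage $j$ the controller may stop and pay $1/\varphi(j/n)$. If it continues, it reaches stage $j-1$ with probability $(j-1)/j$, and otherwise finishes at no cost. It must stop at stage $1$.

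A policy that stops at stage $j$ reaches it with probability $j/n$, and so has risk $1$. Thus $\mathrm{OPT}=1$ and $\mathrm{ROB}\ge1/\Lambda$. Choose an admissible $\delta$ that secures $c_n=(1-1/n)/\Lambda$ against every policy.

Let $\mu$ be the policy that continues to stage $1$, and let $E_j$ be the event of reaching stage $j$. The policy that stops at $j$ agrees with $\mu$ until then. Therefore
$$
\mathbb E^\mu[\xi_\delta\mathbf 1_{E_j}]\ge c_n\,\varphi(j/n)\qquad(1\le j\le n).
$$

Let $g_n(u)$ be the integral over $[0,u]$ of the decreasing rearrangement of $\xi_\delta$ under $\mu$. This is a distortion, and the last display gives $g_n(j/n)\ge c_n\varphi(j/n)$. Let $s_n$ be its spectral measure.

Given $X\in\mathcal S$, couple it with the trajectory so that $X$ and $\xi_\delta$ are comonotone. Let $X'$ be its conditional expectation given the trajectory. By (2) and (1),
$$
s_n(X)=\mathbb E[\xi_\delta X]=\mathbb E[\xi_\delta X']\le\rho(X')\le\rho(X).
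$$

By Helly's selection theorem, a subsequence of $g_n$ converges pointwise to a distortion $g$. Its spectral measure satisfies $s\le\rho$ on $\mathcal S$. For $u>0$, concavity gives
$$
g_n(u)\ge\frac{nu}{\lceil nu\rceil}\,g_n\Big(\frac{\lceil nu\rceil}{n}\Big)\ge\frac{nu}{\lceil nu\rceil}\,c_n\varphi(u),
$$
so $g\ge\varphi/\Lambda$. Writing $X\in\mathcal S$ as a finite positive combination of indicators of its level sets, subadditivity gives
$$
\rho(X)\le\int_0^\infty\varphi(\mathbb P(X>z))\,dz\le\Lambda\,s(X).
$$
Hence $L(\rho)\le\Lambda$.

**Part 2: $M(\rho)\le32\Lambda(\rho)$.** Let $X_1,\dots,X_n\in\mathcal S$ have risk at most $1$. Let $I$ have law $\omega$ with all $\omega_i>0$, and suppose $m=\rho(X_I)>0$. For a probability vector $w$, let $Y_w$ be the mixture of the $X_i$ with weights $w$.

*Step 1: nearby mixtures are also risky.* Let $\xi$ be a supporting density for $X_I$ on the space generated by $(I,X_I)$. Put $c_i=\mathbb E[\xi X_I\mathbf 1_{I=i}]$, so that $\sum_ic_i=m$.

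Multiply $X_I$ by a coin that, given $(I,X_I)$, equals $1$ with probability $\min\{1,w_I/\omega_I\}$ and $0$ otherwise. The product is stochastically dominated by $Y_w$. Averaging out the coin by (1) and testing against $\xi$, we get
$$
\rho(Y_w)\ge\sum_ic_i\min\{1,w_i/\omega_i\}.
$$

Let $B=\{i:c_i\ge m\omega_i/2\}$. Then $m'=\sum_{i\in B}c_i\ge m/2$. Define a probability vector by $\nu_i=c_i/m'$ on $B$ and $\nu_i=0$ elsewhere. For $i\in B$ we have both $c_i\ge m\nu_i/2$ and $c_i/\omega_i\ge m/2$. It follows that
$$
\rho(Y_w)\ge\frac m2\sum_i\min\{\nu_i,w_i\}=\frac m2\big(1-\|w-\nu\|_{\rm TV}\big).\tag{5}
$$

*Step 2: the tournament.* Take $8\cdot2^h$ distinct tickets, each carrying a label in $\{1,\dots,n\}$. For large $h$, the labels can be assigned so that their frequencies are within $0.05$ of $\nu$ in total variation.

In each of $h$ rounds, chance splits the surviving tickets uniformly at random into two equal halves, and the controller keeps one half. Chance then draws one of the last $8$ tickets uniformly. If its label is $i$, the controller pays a fresh sample of $X_i$.

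*Step 3: $\mathrm{OPT}\ge m/4$.* Fix a policy and a set of labels. Suppose that $b$ tickets survive and that a fraction $a$ of them have a label in this set. The fractions in the two halves are $a+\Delta$ and $a-\Delta$. The hypergeometric variance formula gives $\mathbb E\Delta^2=a(1-a)/(b-1)$.

Whichever half is kept, the expected fraction rises by at most $\mathbb E|\Delta|\le1/(2\sqrt{b-1})$. Summing over $b=16,32,\dots$, the total rise is at most
$$
\frac1{2\sqrt{15}}\sum_{i\ge0}2^{-i/2}<0.45 .
$$
This holds for every set of labels. Hence the law $w$ of the drawn label satisfies $\|w-\nu\|_{\rm TV}\le1/2$, and (5) gives risk at least $m/4$.

*Step 4: $\mathrm{ROB}\le8$.* Fix an admissible $\delta$. For a ticket $e$, let $D_e$ be the event that $e$ is drawn, and let $\mu_e$ always keep the half containing $e$. Under $\mu_e$, the variable $Z\mathbf 1_{D_e}$ is stochastically dominated by $X_i$, where $i$ is the label of $e$. By (2),
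$$
\mathbb E^{\mu_e}[\xi_\delta Z\mathbf 1_{D_e}]\le1.
$$

Now let the controller keep a uniformly random half in each round. A trajectory in $D_e$ has kept $e$ in every round. Its probability is therefore $2^{-h}$ times its probability under $\mu_e$. So this randomized policy has
$$
\mathbb E[\xi_\delta Z]=2^{-h}\sum_e\mathbb E^{\mu_e}[\xi_\delta Z\mathbf 1_{D_e}]\le2^{-h}\cdot8\cdot2^h=8 .
$$

Steps 3 and 4 give $\Lambda(\rho)\ge m/32$. Taking the supremum over mixtures completes the proof. ∎

### A.3 Proof of Corollary 3

By Theorem 2, $\Lambda(\rho)$ is finite exactly when $L(\rho)$ and $M(\rho)$ are finite.

Suppose they are. Then $\rho$ is equivalent to a spectral measure $s$, and $M(s)<\infty$. If its distortion has $g(0+)>0$, then $s$ is equivalent to the supremum norm, which is an Orlicz norm. Otherwise Proposition 7 applies.

Conversely, the condition $\mathbb E\psi(X/t)\le1$ is preserved under mixtures. So equivalence to an Orlicz norm gives $M(\rho)<\infty$.

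It remains to show that equivalence to a spectral measure gives $L(\rho)<\infty$. Suppose $as\le\rho\le bs$ on $\mathcal S$, with $0<a\le1$, and let $g$ be the distortion of $s$. Let $\hat g$ be the least concave majorant of the function equal to $ag(u)$ for $u<1$ and to $1$ at $u=1$. Then $\hat g$ is a distortion, and its spectral measure satisfies $\hat s\ge as\ge(a/b)\rho$. We check that $\hat s\le\rho$.

There is a point $u_*$ such that $\hat g=ag$ on $[0,u_*]$ and $\hat g$ is affine on $(u_*,1]$. If $u_*=0$, we also have $\hat g(0+)=ag(0+)$. If $a=1$ then $\hat s=s$ and we are done, so assume $u_*<1$.

Represent $X\in\mathcal S$ as a nonincreasing function on $[0,1]$. For $u\in(u_*,1)$, let $X_u$ be obtained by replacing $X$ on $(u,1]$ with its average $z_u$ there. Then $X_u-z_u\in\mathcal S$, and by (1),
$$
\rho(X)\ge\rho(X_u)\ge z_u+a\,s(X_u-z_u).
$$
Since $\hat g$ is affine on $[u,1]$, we have $\hat s(X)=\hat s(X_u)=z_u+\hat s(X_u-z_u)$. The variable $X_u-z_u$ is bounded by $\max X$ and vanishes outside $[0,u]$. Moreover, $\sup_{[0,u]}(\hat g-ag)\to0$ as $u\downarrow u_*$. Letting $u\downarrow u_*$ gives $\rho(X)\ge\hat s(X)$. Hence $L(\rho)\le b/a$. ∎

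### A.4 Proof of Lemma 4

Sums, minima and the constrained maximization in step 1 preserve concavity. By backward induction, $q_t$ and $f_t$ are concave in $r$ and lie between $0$ and a constant multiple of $r$. They are therefore continuous and have finite right derivatives, and the maxima are attained. Telescoping the recursion along $\hat\mu$ gives $\mathbb EA=v$.

Fix a time $t$, and let $S(r)$ be the maximum in step 1 for $(x_t,a_t)$. Let $p=P(x_{t+1}|x_t,a_t)$. Adding $\epsilon/p$ to the coordinate $x_{t+1}$ of the chosen maximizer gives a feasible vector for $S(r_t+\epsilon)$. Hence
$$
\partial S(r_t)\ge\partial f_{t+1}(x_{t+1},r_{t+1}).
$$

The right derivative of a finite minimum is the smallest right derivative among the minimizers. By the rule in step 2,
$$
\partial f_t(x_t,r_t)=\partial q_t(x_t,a_t,r_t)\ge\partial G(r_t)\,C(x_t,a_t)+\gamma\,\partial f_{t+1}(x_{t+1},r_{t+1}).
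$$
Iterating, and using concavity with $f_0(x_0,0)=0$, we obtain
$$
\sum_t\gamma^t\,\partial G(r_t)\,C(x_t,a_t)\le\partial f_0(x_0,1)\le v.
$$

Since $G$ is concave and nondecreasing, $G(r)\le G(r_t)+r\,\partial G(r_t)$. Multiplying by $\gamma^tC(x_t,a_t)\ge0$ and summing over $t$ gives (4). ∎

### A.5 Proof of Theorem 5

We first show by backward induction that $F_t(x,\zeta)\ge f_t(x,r)$ whenever $\zeta(\alpha)\ge\min\{r,1/\alpha\}$ for all $\alpha$.

Fix an action and a feasible $r'$. For each $\alpha$, put $m_{x'}=\min\{r'(x'),1/\alpha\}$ and $\bar m=\sum_{x'}P(x'|x,a)m_{x'}$. By Jensen's inequality, $\bar m\le\zeta(\alpha)$. Define
$$
\zeta_{x'}(\alpha)=m_{x'}+\big(\zeta(\alpha)-\bar m\big)\,\frac{1-\alpha m_{x'}}{1-\alpha\bar m},
$$
where the last term is zero if $\alpha\bar m=1$. These numbers lie in $[m_{x'},1/\alpha]$ and average to $\zeta(\alpha)$. So they are feasible in (3) and satisfy the induction hypothesis. Since $|\zeta|\ge G(r)$ and $C\ge0$, the claim follows. Thus $v\le V$.

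By translation, $s\le\rho$ on all finitely valued variables. An adversary admissible for $s$ is therefore admissible for $\rho$, and Proposition 1 gives $V\le\mathrm{ROB}$.

It remains to bound the risk of $\hat\mu$. If $v=0$, then (4) with $r=1$ gives $Z=0$. Otherwise let $W=A/v$, so that $\mathbb EW=1$. Applying (4) with $r=\max\{1,W\}$ gives $G(r)Z\le2rv$. Hence
$$
Z\le2v(1+X),\qquad X=\frac{\mathbf 1_{W>1}}{g(1/W)} .
$$

For each value $w>1$ of $W$, let $B_w$ equal $1/g(1/w)$ with probability $1/w$, and $0$ otherwise. Then $s(B_w)=1$, so $\rho(B_w)\le\ell$. The weights $w\,\mathbb P(W=w)$ sum to at most $1$. Mixing the $B_w$ with these weights, and putting the remaining weight on the zero variable, produces exactly the law of $X$. Therefore $\rho(X)\le\ell M(\rho)$, which proves the theorem. ∎

### A.6 Proof of Theorem 6

*Upper bound.* Using the threshold $v/\lambda_i$ in the formula for $\mathrm{CVaR}_{\alpha_i}$, we have
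$$
\rho^{\hat\mu}(Z)\le kv+\mathbb E\sum_i\frac{(\lambda_iZ-v)^+}{\alpha_i}.
$$
On a given trajectory, let $B=\{i:\lambda_iZ>v\}$. If $B$ is empty, the sum is zero. Otherwise let $\alpha_*=\min_{i\in B}\alpha_i$. Since $\sum_{i\in B}\lambda_i/\alpha_i\le G(1/\alpha_*)$, inequality (4) gives
$$
\sum_{i\in B}\frac{\lambda_iZ-v}{\alpha_i}\le G(1/\alpha_*)Z-\frac v{\alpha_*}\le A .
$$
As $\mathbb EA=v$, the risk is at most $(k+1)v$. Since $v\le\mathrm{ROB}$ by A.5, we get $\Lambda(\rho)\le k+1$.

*Lower bound.* Fix $n\ge k^2$. A *menu* is a vector $(n_1,\dots,n_k)$ of positive integers with sum $n$. Let $S$ be the number of menus. For small $\epsilon>0$, set $\alpha_i=\epsilon^{2i}$ and take $\lambda_i$ proportional to $\epsilon^i$.

Chance draws a menu uniformly, and the controller then picks $i\in\{1,\dots,k\}$. It pays $n/(n_i\lambda_i)$ with probability $S\alpha_i$, and nothing otherwise.

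Let $\mu_i$ always pick $i$. Against an admissible $\delta$, the randomized policy that picks $i$ with probability $n_i/n$ has
$$
\mathbb E[\xi_\delta Z]=\sum_i\frac{\mathbb E^{\mu_i}[\xi_\delta\mathbf 1_{Z>0}]}{\lambda_i}\le\sum_i\frac{g(S\alpha_i)}{\lambda_i}\le\sum_i\Big(\sum_{l\ge i}\epsilon^{l-i}+S\sum_{l<i}\epsilon^{i-l}\Big).
$$
Hence $\mathrm{ROB}\le k+o(1)$ as $\epsilon\to0$.

For a deterministic policy, let $m_i$ be the least value of $n_i$ among the menus in which it picks $i$, with $m_i=\infty$ if there is none. Then $\mathbb P(Z\ge n/(m_i\lambda_i))\ge\alpha_i$, so its risk is at least $\sum_in/m_i$.

If some $m_i=1$, this sum is at least $n\ge k^2$. Otherwise $\sum_i(m_i-1)<n$. Indeed, if this failed, some menu would have $n_i<m_i$ for all $i$, and the policy could pick no action there. By the Cauchy–Schwarz inequality, $\sum_in/m_i\ge k^2n/(n+k)$.

Thus $\mathrm{OPT}\ge k^2n/(n+k)$. Letting $\epsilon\to0$ and then $n\to\infty$ shows that the supremum of $\Lambda$ is at least $k$. ∎

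### A.7 Proof of Proposition 7

Fix $K>1$ and write $d_j=d_j(K)$ and $g_j(w)=2^jg(wu_j)$. We claim that
$$
\min\{Kw,2^{-d_j}\}\le g_j(w)\le Kw+2^{1-d_j}.\tag{6}
$$
With $u=wu_j>0$, the ratio $g_j(w)/w=g(u)/(u\sigma_j)$ is nonincreasing in $u$.

For the lower bound, this ratio is at least $K$ when $u\le u_{j+d_j}$, and otherwise $g_j(w)\ge2^{-d_j}$. For the upper bound, the ratio is less than $K$ when $u\ge u_{j+d_j-1}$, and otherwise $g_j(w)\le2^{1-d_j}$. If $d_j=\infty$, the ratio is always less than $K$. This proves (6).

Suppose $1<K<N$. Then $\sum_j2^{-d_j}>K$, so there is a finitely supported probability vector with $\omega_j\le2^{-d_j}/K$. Let $X_j$ equal $2^j$ with probability $u_j$ and $0$ otherwise, so that $s(X_j)=1$. By (6), the mixture with weights $\omega$ has risk at least
$$
\sum_j2^{j-1}g(\omega_ju_j)\ge K/2.
$$
Since also $M(s)\ge1$, we obtain $M(s)\ge N/2$.

For $X\in\mathcal S$, let $w_j=\mathbb P(X>2^j)/u_j$ and $\mathcal I(X)=\sum_{j\ge1}w_j$. Splitting the integral for $s$ at powers of two gives
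$$
\tfrac12\sum_jg_j(w_j)\le s(X)\le2+\sum_jg_j(w_j).
$$
If $s(X)\le1$, then $g_j(w_j)=2^jg(\mathbb P(X>2^j))\le s(X)\le1$, so $w_j\le1$. Concavity gives $w_j\le g_j(w_j)$, and hence $\mathcal I(X)\le2$.

Conversely, if $\mathcal I(X)\le2$ and $K>N$, then (6) gives $s(X)\le2+2K+2K\le6K$. Since $\mathcal I$ is linear in the law of $X$, these two implications yield $M(s)\le6N$.

Finally, let $\psi$ be the continuous function that vanishes on $[0,2]$ and has slope $\sigma_j/2$ on $[2^j,2^{j+1}]$. It is convex, and $\mathcal I(X/2)\le2\,\mathbb E\psi(X)\le\mathcal I(X)$. The same two implications give $\|X\|_\psi\le s(X)\le12N\|X\|_\psi$. ∎

### A.8 Proof of Corollary 8

*Exponential spectrum.* We have $e^{-au_1}=(1+e^{-a})/2\ge1/2$. Hence $\sigma_1\ge g'(u_1)\ge g'(0)/2\ge\sigma_j/2$ for all $j$. So $N\le2$, $M\le12$ and $\Lambda\le26$.

*Wang transform.* Write $\asymp$ for equality up to absolute constant factors. Let $H=-\log(1-\Phi)$. On $[0,\infty)$, the normal hazard rate $H'$ satisfies $H''\asymp1$ and $H'\asymp1+x$. Therefore $(\sqrt H)'\asymp1$.

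Define $z_j\ge0$ by $H(z_j)=j\log2$. Then $\log\sigma_j=H(z_j+\beta)-H(z_j)$, so for $l>j$,
$$
\log(\sigma_l/\sigma_j)\asymp\beta(z_l-z_j)\asymp\beta(\sqrt l-\sqrt j).
$$

Put $\tau=(\log K)/\beta$. It follows that $d_j\ge c\tau\sqrt j$ for an absolute $c>0$, and so $\sum_j2^{-d_j}=O(\tau^{-2})$. If $\tau\le1$, then $d_j=O(1)$ for all $j\le\tau^{-2}$, and the sum is also $\Omega(\tau^{-2})$. Thus $N$ is finite for every $\beta$, and $N\asymp\beta^2/\log^2\beta$ for large $\beta$. Proposition 7 and Theorem 2 give the claim.

*Proportional hazards.* Here $\sigma_j=2^{j(1/p-1)}$. So $d_j(K)$ is finite and independent of $j$, and $N=\infty$.

For the last two rows we show that $L=\infty$. Suppose $s\le\rho\le\ell s$. Let $E_1\supset E_2\supset\cdots$ be events with $\rho(2^j\mathbf 1_{E_j})\ge\kappa>0$ for all $j$, and put $Y_n=\sum_{j\le n}2^j\mathbf 1_{E_j}$. A spectral measure is additive on nested indicators, so
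$$
\rho(Y_n)\ge s(Y_n)\ge\kappa n/\ell.\tag{7}
$$
Note also that $Y_n\le2^{j+1}$ whenever $j\le n$ is the last index with $E_j$ occurring.

*Mean-semideviation.* On $\mathcal S$ we have $c\|X\|_p\le\rho(X)\le2\|X\|_p$. Take $\mathbb P(E_j)=2^{-jp}$ and $\kappa=c$. Then $\rho(Y_n)\le4n^{1/p}$, which contradicts (7) for large $n$.

*EVaR.* Take $\mathbb P(E_j)=e^{-2^j}$. For $X=2^j\mathbf 1_{E_j}$, the quantity $t\log(\mathbb Ee^{X/t}/\alpha)$ is at least $\frac12\log(1/\alpha)$ when $t\ge1/2$. It is at least $2^j(1-t)\ge1$ when $t<1/2$. So we may take $\kappa=\min\{1,\frac12\log(1/\alpha)\}$.

On the other hand, $\mathbb Ee^{Y_n/4}\le1+\sum_{j\ge1}e^{-2^{j-1}}<2$. Hence $\rho(Y_n)\le4\log(2/\alpha)$ for all $n$, which contradicts (7). ∎
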